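# A short proof that L1-norm minimization yields the Fukunaga-Koontz transform of two whitened zero-mean Gaussian classes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fukunaga-Koontz transform, common spatial patterns, L1-PCA, Rayleigh quotient

## Abstract

For a whitened mixture of two zero-mean Gaussian classes, Camargo, Martín-Clemente, Hornillo-Mellado and Zarzoso showed that the Fukunaga-Koontz transform (FKT) can be found without labels by minimizing the mean absolute value of a projection. We derive their theorem from two one-line identities, with no Lagrange multipliers, Hessians or second-order optimality conditions. The argument allows repeated eigenvalues. It also shows that the published classification of the eigenvectors into local minima and saddle points needs a qualification: each class must have the larger variance in some direction, and the two variances must differ along every eigenvector. We settle the remaining cases, and prove that minimization under orthogonality constraints recovers the FKT without this qualification. All results concern exact expectations.

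## 1. Introduction

The Fukunaga-Koontz transform (FKT) separates two classes by their variances [1]. Once the data are whitened, the two class covariances have a common eigenbasis, and a direction that carries more of the energy of one class carries less of the other. In EEG analysis these directions are called common spatial patterns [2].

The usual computation of the FKT needs labels. An unsupervised version based on kurtosis was given in [3]. Camargo et al. [4] then showed that one can instead minimize the mean absolute projection, the criterion that L1-PCA maximizes [5]. Their Theorem 1, for whitened zero-mean Gaussian classes, identifies the extreme eigenvectors as the minimizers and the other eigenvectors as saddle points that can be reached under orthogonality constraints.

The proof in [4] is the only earlier one that we know of. It computes the gradient and the Lagrange multiplier, reduces the stationarity equation by means of the whitening condition, and applies a second-order test to the Hessian of the Lagrangian. A further family of stationary points is handled separately by the Cauchy-Schwarz inequality.

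Our contribution is to replace these steps with two identities. The first, which is that Cauchy-Schwarz inequality with its remainder retained, shows that the criterion decreases as the projected variance of the first class moves away from 1. The second shows that this variance can always be raised or lowered by a small change of direction, unless it is already at the corresponding extreme. The latter fact is a classical property of the Rayleigh quotient, which we prove in full. The general idea of studying a criterion on the sphere through quadratic functions of the direction is also well established [6,7].

Section 2 fixes the model and Section 3 collects the linear algebra. Section 4 presents the theorem. Section 5 adds two by-products, Section 6 shows by example that the qualification is needed, and Section 7 concludes. The two theorems are proved in the Appendices.

## 2. Preliminaries: Notation and basic hypotheses

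The random vector $X\in\mathbb R^p$ belongs to class $\mathcal C_k$ with probability $P_k>0$, where $P_1+P_2=1$. Given $\mathcal C_k$, it is Gaussian with zero mean and positive definite covariance $\boldsymbol\Sigma_k$. The mixture is whitened:

$$P_1\boldsymbol\Sigma_1+P_2\boldsymbol\Sigma_2=\boldsymbol I. \tag{1}$$

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\boldsymbol\Sigma_1$, with orthonormal eigenvectors $\boldsymbol v_1,\dots,\boldsymbol v_p$. Transposition is denoted by $\dagger$. For a unit vector $\boldsymbol w$, put

$$\sigma_k=(\boldsymbol w^\dagger\boldsymbol\Sigma_k\boldsymbol w)^{1/2},\qquad q(\boldsymbol w)=\sigma_1^2,\qquad D(\boldsymbol w)=\mathrm E\{|\boldsymbol w^\dagger X|\}.$$

By (1),

$$P_1\sigma_1^2+P_2\sigma_2^2=1, \tag{2}$$

so that $0<q<1/P_1$. Reference [4] takes all the eigenvalues to be distinct. We assume only $\lambda_1>\lambda_p$, since otherwise $D$ is constant and every direction is an eigenvector.

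All extrema of $D$ are taken on the unit sphere. A *saddle point* is a stationary point such that $D$ takes both larger and smaller values in each of its neighborhoods.

## 3. The Fukunaga-Koontz transform

By (1), $\boldsymbol v_i$ is also an eigenvector of $\boldsymbol\Sigma_2$, with eigenvalue $(1-P_1\lambda_i)/P_2$. Computing the FKT means finding such a common orthonormal eigenbasis.

Since $q(\boldsymbol w)=\sum_i\lambda_i(\boldsymbol v_i^\dagger\boldsymbol w)^2$ is a weighted mean of the eigenvalues,

$$\lambda_p\le q(\boldsymbol w)\le\lambda_1, \tag{3}$$

and each bound is attained exactly at the corresponding unit eigenvectors.

Next, let $\boldsymbol\Sigma_1\boldsymbol v=\lambda\boldsymbol v$, and let $\boldsymbol z$ and $\boldsymbol u=a\boldsymbol v+b\boldsymbol z$ be unit vectors. The symmetric matrix $\boldsymbol\Sigma_1-\lambda\boldsymbol I$ annihilates $\boldsymbol v$. Hence, whether or not $\boldsymbol z$ is orthogonal to $\boldsymbol v$,

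$$q(\boldsymbol u)-\lambda=\boldsymbol u^\dagger(\boldsymbol\Sigma_1-\lambda\boldsymbol I)\boldsymbol u=b^2\,[\,q(\boldsymbol z)-\lambda\,]. \tag{4}$$

**Property 1.** *If $q(\boldsymbol w)<\lambda_1$, there are unit vectors arbitrarily close to $\boldsymbol w$ at which $q$ is larger. If $q(\boldsymbol w)>\lambda_p$, there are unit vectors arbitrarily close to $\boldsymbol w$ at which $q$ is smaller.*

To see this, take $i=1$ or $i=p$ respectively, and choose the sign of $\boldsymbol v_i$ so that $\boldsymbol v_i^\dagger\boldsymbol w\ge0$. For $t>0$, apply (4) to $\boldsymbol z=\boldsymbol w$ and $\boldsymbol u=b(\boldsymbol w+t\boldsymbol v_i)$, where $b=1/\|\boldsymbol w+t\boldsymbol v_i\|\in(0,1)$. Then $q(\boldsymbol u)$ lies strictly between $q(\boldsymbol w)$ and $\lambda_i$, and $\boldsymbol u\to\boldsymbol w$ as $t\to0$.

## 4. Main contribution: Unsupervised FKT by monotonicity

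Given $\mathcal C_k$, the projection $\boldsymbol w^\dagger X$ is $\sigma_k$ times a standard normal variable, whose mean absolute value is $\sqrt{2/\pi}$. Therefore, as in [4, Eq. (A.3)],

$$D(\boldsymbol w)=\sqrt{2/\pi}\,(P_1\sigma_1+P_2\sigma_2). \tag{5}$$

The squared mean of a random variable is its second moment minus its variance. A variable equal to $\sigma_k$ with probability $P_k$ has second moment 1, by (2), and variance $P_1P_2(\sigma_1-\sigma_2)^2$. Thus

$$\boxed{\;D(\boldsymbol w)^2=\frac2\pi\left[1-P_1P_2(\sigma_1-\sigma_2)^2\right].\;} \tag{6}$$

Minimizing $D$ is therefore the same as maximizing the gap between the two standard deviations. By (2) again,

$$\sigma_1=\sqrt q,\qquad \sigma_2=\sqrt{(1-P_1q)/P_2}. \tag{7}$$

As $q$ grows, $\sigma_1$ strictly increases and $\sigma_2$ strictly decreases, and they meet at $q=1$. We have proved:

**Lemma 1.** *$D(\boldsymbol w)=g(q(\boldsymbol w))$, where the smooth function $g$ defined by (5) and (7) is strictly increasing on $(0,1]$ and strictly decreasing on $[1,1/P_1)$.*

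Combining this with Section 3 gives the main result.

**Theorem 1.** *Under the hypotheses of Section 2:*

*(a) The local minimizers of $D$ are exactly the unit eigenvectors of $\boldsymbol\Sigma_1$ for $\lambda_1$, provided $\lambda_1>1$, together with those for $\lambda_p$, provided $\lambda_p<1$. Such a minimizer is strict if its eigenvalue is simple.*

*(b) Every unit eigenvector is stationary. If its eigenvalue $\lambda$ satisfies $\lambda_p<\lambda<\lambda_1$ and $\lambda\ne1$, it is a saddle point.*

*(c) The unit eigenvectors not listed above as minimizers or saddle points are global maximizers.*

*(d) Statements (a)–(c) also hold within any subspace spanned by eigenvectors, with $\lambda_1$ and $\lambda_p$ replaced by its extreme eigenvalues, provided these differ. Moreover, choose $\boldsymbol w_1,\dots,\boldsymbol w_p$ in turn, each being any local minimizer of $D$ among the unit vectors orthogonal to its predecessors. The result is always an orthonormal eigenbasis of $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_2$.*

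The proof is in Appendix A. Suppose that the eigenvalues are distinct and

$$\lambda_p<1<\lambda_1,\qquad \lambda_i\ne1\ \text{ for all } i. \tag{8}$$

Then we obtain the full conclusion of [4, Theorem 1]: the minimizers are $\pm\boldsymbol v_1$ and $\pm\boldsymbol v_p$, the other eigenvectors are saddle points, and orthogonality constraints recover them all. Minimizers are local here, as they are in the proof in [4]. By (6), the global ones are those with the larger $|\sigma_1-\sigma_2|$.

Condition (8) is not stated in [4], but its Appendix B uses it when comparing $\sigma_1$ with $\sigma_2$. By (a) and (c), the published classification fails whenever (8) does, so no valid case is lost. The recovery of the FKT in (d) does not need (8).

## 5. Two by-products

Neither result of this section is used in the proof of Theorem 1.

### 5.1. Joint L1-norm minimization

The algorithm of [4] estimates all directions at once by minimizing

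$$J(\boldsymbol W)=\sum_{i=1}^pD(\boldsymbol w_i)$$

over the orthogonal matrices $\boldsymbol W=[\boldsymbol w_1\cdots\boldsymbol w_p]$. It is shown there that eigenbases are stationary for $J$. The representation $D=g(q)$ gives more.

**Theorem 2.** *Under the hypotheses of Section 2, an orthogonal matrix is a local minimizer of $J$ if and only if its columns are eigenvectors of $\boldsymbol\Sigma_1$. All these matrices are global minimizers.*

Appendix B proves this with Jacobi's plane rotations [8]. The global minimality of eigenbases is also an instance of Schur's majorization of the diagonal of a symmetric matrix by its spectrum [9]. Related criteria without spurious local optima are studied in [10].

### 5.2. Elliptical classes

Suppose instead that, given $\mathcal C_k$, we have $X=\boldsymbol\Sigma_k^{1/2}Z_k$, where $Z_k$ is spherically symmetric with identity covariance. Keep the other hypotheses, and let $c_k>0$ be the mean absolute value of one coordinate of $Z_k$. Then $D=P_1c_1\sigma_1+P_2c_2\sigma_2$, and expanding with the help of (2) gives

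$$D^2=P_1c_1^2+P_2c_2^2-P_1P_2(c_2\sigma_1-c_1\sigma_2)^2.$$

By (7), $c_2\sigma_1-c_1\sigma_2$ is strictly increasing in $q$ and vanishes at

$$\tau=\frac{c_1^2}{P_1c_1^2+P_2c_2^2}.$$

Hence Lemma 1 and both theorems hold with the same proofs, once the threshold 1 is replaced by $\tau$. If $Z_1$ and $Z_2$ have the same law, then $\tau=1$.

## 6. Examples

Take Gaussian classes with $P_1=P_2=1/2$ and $\boldsymbol\Sigma_2=2\boldsymbol I-\boldsymbol\Sigma_1$. Equations (5) and (7) give

$$\pi D^2=1+\sqrt{1-(q-1)^2}.$$

All three cases in Table 1 satisfy the hypotheses of [4], but only the first satisfies (8). In the second, an extreme eigenvector maximizes $D$. In the third, the intermediate eigenvector does so.

**Table 1.** Nature of the eigenvectors as stationary points of $D$.

| $\boldsymbol\Sigma_1$ | $\boldsymbol v_1$ | $\boldsymbol v_2$ | $\boldsymbol v_3$ |
|---|---|---|---|
| $\mathrm{diag}(1.6,\,1.2,\,0.5)$ | global minimum | saddle point | local minimum |
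| $\mathrm{diag}(1.6,\,1.4,\,1.2)$ | global minimum | saddle point | global maximum |
| $\mathrm{diag}(1.6,\,1,\,0.5)$ | global minimum | global maximum | local minimum |

## 7. Conclusions

For a whitened mixture of two zero-mean Gaussian classes, the L1 criterion is a decreasing function of the gap between the projected standard deviations. Its minimizers and saddle points can therefore be read from a single Rayleigh quotient. This proves the theorem of [4] in every case where it holds and describes the exceptions. The argument extends to elliptical classes with finite covariances. Finite-sample behavior and the convergence of particular iterations are not addressed here.

## Appendix A. Proof of Theorem 1

**(a)** Let $\boldsymbol w$ be a local minimizer. We cannot have $1\le q(\boldsymbol w)<\lambda_1$, because an arbitrarily small move would raise $q$ (Property 1) and so lower $D$ (Lemma 1). Likewise, we cannot have $\lambda_p<q(\boldsymbol w)\le1$. Since $\lambda_p<\lambda_1$, this leaves only $q(\boldsymbol w)=\lambda_1>1$ or $q(\boldsymbol w)=\lambda_p<1$. By (3), $\boldsymbol w$ is a corresponding eigenvector.

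Conversely, let $q(\boldsymbol w)=\lambda_1>1$. Every nearby unit vector $\boldsymbol u$ has $1<q(\boldsymbol u)\le\lambda_1$. Hence $D(\boldsymbol u)\ge D(\boldsymbol w)$, with equality only if $\boldsymbol u$ is in the same eigenspace. The case $q(\boldsymbol w)=\lambda_p<1$ is symmetric.

**(b)** Let $\boldsymbol v$ be a unit eigenvector with eigenvalue $\lambda$. For any unit vector $\boldsymbol z\perp\boldsymbol v$, identity (4) gives

$$D(\boldsymbol v\cos t+\boldsymbol z\sin t)=g\big(\lambda+[q(\boldsymbol z)-\lambda]\sin^2t\big). \tag{A.1}$$

This is smooth and even in $t$, so $\boldsymbol v$ is stationary. If $\lambda_p<\lambda<\lambda_1$, the choices $\boldsymbol z=\boldsymbol v_1$ and $\boldsymbol z=\boldsymbol v_p$ move the argument of $g$ in opposite directions. If also $\lambda\ne1$, then $g$ is strictly monotone near $\lambda$, so $D$ rises along one circle and falls along the other.

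**(c)** The remaining cases are $\lambda=1$, $\lambda=\lambda_1<1$ and $\lambda=\lambda_p>1$. In each, $\lambda$ maximizes $g$ on $[\lambda_p,\lambda_1]$ by Lemma 1.

**(d)** On a subspace spanned by eigenvectors, we still have $D=g(q)$, and (3), (4) and Property 1 apply to the restriction of $\boldsymbol\Sigma_1$. Nothing else was used above, so the first assertion follows.

Now suppose that $\boldsymbol w_1,\dots,\boldsymbol w_{n-1}$ are eigenvectors. Their orthogonal complement is spanned by eigenvectors, and $D$ has a minimizer on its unit sphere by compactness. If the eigenvalues on this complement are all equal, each of its unit vectors is an eigenvector. Otherwise, each local minimizer is an eigenvector by (a). Induction gives an orthonormal eigenbasis of $\boldsymbol\Sigma_1$, and hence of $\boldsymbol\Sigma_2$ by (1). ∎

*Remark.* The second-order information in [4] is also contained in (A.1). Its second derivative at $t=0$ is

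$$2g'(\lambda)\,[q(\boldsymbol z)-\lambda]=\sqrt{2/\pi}\;P_1\left(\frac1{\sigma_1}-\frac1{\sigma_2}\right)[q(\boldsymbol z)-\lambda],$$

with $\sigma_k$ evaluated at $\boldsymbol v$. This is Eq. (B.11) of [4].

## Appendix B. Proof of Theorem 2

By (5) and (7), $g$ is a positive combination of square roots of nonconstant affine functions, so it is strictly concave.

Suppose that $\boldsymbol w_i^\dagger\boldsymbol\Sigma_1\boldsymbol w_j\ne0$ for some $i\ne j$, and write $q_i=q(\boldsymbol w_i)$ and $q_j=q(\boldsymbol w_j)$. Replace these two columns by

$$\boldsymbol w_i\cos t+\boldsymbol w_j\sin t,\qquad -\boldsymbol w_i\sin t+\boldsymbol w_j\cos t.$$

Their $q$-values have constant sum, and the first has derivative $2\boldsymbol w_i^\dagger\boldsymbol\Sigma_1\boldsymbol w_j\neq0$ at $t=0$. In any interval around $t=0$, the rotations therefore produce both pairs $(q_i+\varepsilon,\,q_j-\varepsilon)$ and $(q_i-\varepsilon,\,q_j+\varepsilon)$ for some $\varepsilon>0$. The two resulting changes in $J$ add up to

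$$\sum_{m\in\{i,j\}}\big[g(q_m+\varepsilon)+g(q_m-\varepsilon)-2g(q_m)\big]<0.$$

One of them is negative, so $\boldsymbol W$ is not a local minimizer.

Every local minimizer thus diagonalizes $\boldsymbol\Sigma_1$. A global minimizer exists by compactness, and all orthogonal matrices that diagonalize $\boldsymbol\Sigma_1$ share the value $J=\sum_i g(\lambda_i)$. Hence all of them are global minimizers. ∎
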